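# How Singular Can a Proxy Be? A Phase Transition at Half Rank in Single-Proxy Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the transition matrix $P(W\mid U)$ from a latent confounder to its proxy is known and has full column rank, the causal effect is identified. If the matrix is singular, the effect can still be bounded. We ask when these bounds are better than the trivial ones obtained by discarding the proxy, and we answer the question for typical transition matrices. Let $U$ have $d$ levels, let $W$ have $k\sim\alpha d$ levels, and let $U$ be nearly uniform given treatment and outcome. For all but a vanishing fraction of stochastic matrices, the tight bounds are exactly the trivial ones when $\alpha<1/2$, and are better by a constant when $\alpha>1/2$. For Gaussian matrices and a uniform, unconfounded latent law, we find sharp asymptotics at both ends of the informative phase. As $\alpha\downarrow1/2$, the improvement is $\kappa^{-(1+o(1))/(2\alpha-1)}$, with an explicit $\kappa\approx1.33$. As $k/d\to1$, the identified interval shrinks only like $1/\log\frac{d}{d-k}$. We also determine, up to a logarithmic factor, how precisely the matrix must be known.

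**Keywords:** Causality; Partial identification; Proxy variables; Phase transition; Second moment method

## 1 Introduction

Unobserved confounders are often handled through proxies. Two proxies identify the effect of a treatment $X$ on an outcome $Y$ under rank conditions [1]. One proxy $W$ suffices if $P(W\mid U)$ is known and has full column rank [2, 3]. These results need a proxy with at least as many levels as the confounder $U$.

Zhang [4] removed this requirement. His method, PI-SFP, lets $P(W\mid U)$ be singular and known only within entrywise bounds, and it bounds the effect by a sum-of-ratios program. He also showed that his lower bound becomes trivial when nothing is known about the matrix. This suggests a question at the opposite extreme. *If the matrix is known exactly, how much rank can it lose before the proxy becomes useless?*

We show that a typical matrix can lose half of its rank, and no more. Below half rank, the data are compatible with the treatment being a deterministic function of the confounder, even if in truth there is no confounding. Above half rank the proxy helps, but the help is exponentially small at first. Even at rank $d-1$, the identified interval has length of order $1/\log d$.

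Section 2 reviews the problem and earlier work. Section 3 sets up the model and Section 4 states the results. Section 5 discusses partial observability and the assumptions. The proofs are in the appendices.

## 2 Preliminaries

Let $X,Y\in\{0,1\}$, $U\in[d]$ and $W\in[k]$, with $k\le d$. Suppose that $U$ satisfies the back-door criterion and that $W\perp(X,Y)\mid U$. In the notation of [4], put
$$\theta_u=f(Y=1,u,X=1),\qquad \psi_u=f(u,X=1),\qquad \omega_u=f(u,X=0).$$
With $\pi_{xy}=f(X=x,Y=y)$, the target is
$$\tau=f(Y_1=1)=\pi_{11}+\sum_{u=1}^d\frac{\theta_u\omega_u}{\psi_u}.\tag{1}$$
Without a proxy, the tight bounds are $\pi_{11}\le\tau\le1-\pi_{10}$ [5]. We call these the *trivial* bounds. As observed in [4], the lower one is attained when $\theta$ and $\omega$ have disjoint supports.

| Literature | Information used | Conclusion |
|---|---|---|
| [2, 3] | known matrix of full column rank | point identification |
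| [4] | entrywise bounds on the matrix, any rank | an algorithm for valid bounds |
| [6] | a nonnegative bridge function | closed-form valid bounds |
| [7] | the marginal law of $U$ | tight bounds, and when they are trivial |
| This paper | a typical singular matrix | when and by how much the proxy helps |

One side of the threshold is suggested by counting. Generically $\theta$ and $\omega$ each need $k$ nonzero entries to reproduce the data, so disjoint supports require $d\ge2k$. The difficult part is to show that nonnegativity costs nothing more. Geometrically, one must split barely more than $2k$ random points in $\mathbb R^{k-1}$ into two classes, so that each convex hull contains two prescribed points.

The stochastic Radon and Tverberg theorems of [8, 9] concern partitions chosen independently of the points, whereas ours is adapted to them. The closest work in method is the projection pursuit analysis of Montanari and Zhou [10]. It contains a dimension-counting outer bound, and a second-moment inner bound for laws with a density. We need a singular law at the dimension-counting limit.

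We borrow the idea of tuning the weights in a second moment from [11], and that of boosting it by concentration from [12]. Theorem 3 rests on the radius of a random polytope, whose asymptotics are familiar from the negative perceptron [13] and from Gluskin's argument [14]. The main new tool is a sharp bound on the Gaussian mass of a wedge (Lemmas 3 and 4).

Our contributions are:

- an exact threshold at half rank for the usefulness of a typical proxy;
- sharp asymptotics for the tight bounds near half rank and near full rank;
- the precision with which a typical $P(W\mid U)$ must be known, up to a factor $\sqrt{\log d}$.

## 3 A random-matrix framework for partial identification

### 3.1 Definitions and assumptions

Write $K=P(W\mid U)$, with columns $K_1,\dots,K_d$.

**Definition 1.** In the *uniform ensemble*, $K$ is uniformly distributed on the $k\times d$ column-stochastic matrices. In the *Gaussian ensemble*, $K_u=\mathbf 1/k+t g_u$, where the $g_u$ are independent standard Gaussian vectors in $\mathbf 1^\perp\subset\mathbb R^k$. Here $t>0$ is any number, possibly depending on the $g_u$, that makes $K$ nonnegative.

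The tight bounds depend on $K$ only through its kernel, so the choice of $t$ is irrelevant.

**Definition 2.** Let $p_{xy}(u)=d\,f(u\mid X=x,Y=y)$. The latent law is *$\delta$-flat* if $|p_{xy}(u)-1|\le\delta$ for all $x,y,u$. The $0$-flat law, in which $U$ is uniform and independent of $(X,Y)$, is the *null law*.

**Assumption 1.** We have $d\to\infty$ and $k/d\to\alpha\in(0,1]$. The $\pi_{xy}$ are fixed and positive. The vectors $p_{xy}$ do not depend on $K$.

Assumption 1 holds throughout. "With high probability" (w.h.p.) refers to the draw of $K$. The observed distribution is known exactly.

### 3.2 Objective function

The data consist of $\pi$ and the four vectors $Kp_{xy}$. The compatible latent laws are therefore exactly the quadruples
$$q_{xy}\in\mathcal Q(p_{xy}),\qquad\text{where }\ \mathcal Q(p)=\{q\ge0:Kq=Kp\}.$$
Let $\underline\tau$ and $\overline\tau$ be the infimum and supremum of (1) over compatible laws with $\psi>0$. The *gains* from the proxy are
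$$\Delta^-=\underline\tau-\pi_{11},\qquad \Delta^+=1-\pi_{10}-\overline\tau .$$
Relabelling $Y$ exchanges the two, so the proofs treat $\Delta^-$ only.

For a compatible law, put $q=q_{11}$ and $q'=d\omega/f(X=0)$. Then $q'\in\mathcal Q(p_0)$, where $p_0=d\,f(U\mid X=0)$. Since $\sum_u\psi_u\le1$, the Cauchy–Schwarz inequality gives
$$\sum_u\frac{\theta_u\omega_u}{\psi_u}\ \ge\ \pi_{11}f(X=0)\Big(\frac1d\sum_u\sqrt{q_uq'_u}\Big)^2.\tag{2}$$

## 4 Theoretical analysis

**Theorem 1 (the threshold).** There is an absolute constant $\delta_0\in(0,1)$ such that the following holds in both ensembles.

(a) Let $\alpha<1/2$ and let the latent law be $\delta_0$-flat. Then w.h.p. $\Delta^-=\Delta^+=0$. Moreover, $X$ is a function of $U$ in some compatible latent law, and the tight bounds on the average causal effect are the trivial ones, $-\pi_{10}-\pi_{01}$ and $\pi_{11}+\pi_{00}$.

(b) Let $\alpha>1/2$ and let all $p_{xy}(u)\ge\lambda$ for a fixed $\lambda>0$. Then w.h.p. $\Delta^\pm\ge c$, where $c=c(\alpha,\lambda,\pi)>0$.

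The proof of (a) has three steps. First, disjoint supports mean that every pair $(\theta_u,\omega_u)$ lies on a wedge made of two rays, and we find an extremal distribution on that wedge. Second, a second moment computation with this distribution gives approximate solutions. Third, we correct these solutions without changing their supports.

The same extremal problem determines how the gain emerges. With $\Phi$ the standard normal distribution function, define
$$\kappa=\max_{0<\chi<\pi/2,\ a\in\mathbb R}\ 2\sqrt{\sin2\chi}\;e^{-a^2\sin^2\chi/2}\,\Phi(a\cos\chi).\tag{3}$$
Numerically $\kappa\approx1.33$, near $\chi=27.5^\circ$ and $a=1.16$. The proofs do not use these numerical values.

**Theorem 2 (just above half rank).** Consider the Gaussian ensemble and the null law. For every $\eta\in(0,1)$ there is $\varepsilon_0>0$ such that, if $1/2<\alpha<1/2+\varepsilon_0$, then w.h.p.
$$\kappa^{-(1+\eta)/(2\alpha-1)}\ \le\ \Delta^\pm\ \le\ \kappa^{-(1-\eta)/(2\alpha-1)}.$$

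Thus the gain vanishes faster than any power of $\alpha-1/2$.

**Theorem 3 (just below full rank).** Consider the Gaussian ensemble and the null law, with $1\le d-k=o(d)$. Let $m=\min_y f(Y=y\mid X=1)$. Then, in probability,
$$(\overline\tau-\underline\tau)\,\log\frac{d}{d-k}\ \longrightarrow\ \frac12f(X=0)\,m\,\big(1+4(1-m)^2\big).$$

**Remark 1.** For $m=1/2$ and $k=d-1$, the tight interval keeps a fraction $(1+o(1))/(2\log d)$ of the trivial interval. At $k=d$ it is a single point.

**Remark 2.** Theorem 1(a) concerns the tight bounds. It therefore applies to every valid method, including PI-SFP with any entrywise bounds that contain $K$. It also does not rely on vanishing treatment probabilities: the laws constructed to attain the bounds on $\tau$ have $f(X=1\mid u)\ge c(\pi)>0$ for all $u$.

## 5 Further discussions and extensions

### 5.1 Discussion on partial observability

Now suppose, as in [4], that the transition matrix is only known to be a stochastic matrix between $(1-\rho)K$ and $(1+\rho)K$. Define the gains by optimizing over this family as well.

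**Proposition 1.** Consider the uniform ensemble and a $\frac12$-flat latent law. There are $c,C>0$, depending on $\alpha$ and $\pi$, such that w.h.p.:

(a) If $\alpha>1/2$ and $\rho\le c/\sqrt d$, then $\Delta^\pm\ge c$. The value of the relaxed program of [4] is already at least $\pi_{11}+c$.

(b) If $\rho\ge C\sqrt{\log d/d}$, then $\Delta^\pm=0$, even when $k=d$.

### 5.2 Discussions on assumptions

**The latent law.** Flatness is used to obtain the exact constant $1/2$. A useless phase exists much more generally.

**Proposition 2.** There is an absolute $c>0$ with the following property in both ensembles. If $p_{xy}>0$ and $\sum_up_{xy}(u)^2\le\Lambda d$ for all $x,y$, and $\alpha<c/\Lambda$, then the conclusions of Theorem 1(a) hold.

**The matrix.** The theorems describe unstructured proxies, and neither side of the threshold holds for every matrix. Under the null law, a proxy that reveals $k-1$ states and merges the rest is informative for every $\alpha>0$. A matrix of rank $d-1$ whose kernel is spanned by a sign vector $v$ is useless, because $\mathbf 1+v$ and $\mathbf 1-v$ have disjoint supports.

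## 6 Conclusions

For a nearly uniform confounder, a typical proxy needs as many levels as the confounder to identify the effect, and half as many to say anything about it. We have not determined the gain for intermediate $\alpha$, or the threshold for latent laws far from flat. The constant $\delta_0$ is not explicit.

## Appendices

Appendices A.1–A.3 contain the lemmas, A.4–A.6 prove the theorems, and A.7 proves the propositions. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Constants $c,C$ may change between occurrences.

### A.1 Two lemmas on random columns

Let $\Pi$ be the projection of $\mathbb R^k$ onto $\mathbf 1^\perp$. In the uniform ensemble, write $K_u=E_u/\mathbf 1^TE_u$, where $E$ has independent standard exponential entries. Put $G^0_{wu}=E_{wu}-1$ and $g_u=\sqrt{k(k+1)}\,\Pi K_u$. In the Gaussian ensemble, write $g_u=\Pi G^0_u$ with $G^0$ standard Gaussian.

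In both cases the $g_u$ are independent, isotropic and log-concave in $\mathbf 1^\perp$. The matrix $G=(g_1,\dots,g_d)$ satisfies
$$\ker K=\{v:\mathbf 1^Tv=0,\ Gv=0\},$$
and $G=\Pi G^0D$ for a diagonal matrix $D$. We use three standard facts.

**(F1)** W.h.p. $\|D-I\|=o(1)$, by Bernstein's inequality, and $\|G^0\|,\|G\|\le3\sqrt d$, by [15]. Hence $|Gv|\le|G^0v|+o(\sqrt d)|v|$ for all $v$.

**(F2)** An isotropic log-concave density on $\mathbb R^j$ is at most $C^j$ [16]. So a vector $\xi$ with such a density has $\Pr(|\xi-a|\le t\sqrt j)\le(Ct)^j$ for all $a$. The class is closed under orthogonal projections, and under linear combinations of independent vectors with a unit coefficient vector.

**(F3)** If $M(G^0)$ is $L_2$-Lipschitz for the entrywise $\ell_2$ norm and $L_1$-Lipschitz for the entrywise $\ell_1$ norm, then
$$\Pr(|M-\operatorname{med}M|\ge t)\le Ce^{-c\min(t^2/L_2^2,\ t/L_1)}.$$
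This is [17] for exponential entries, and Gaussian concentration otherwise.

**Lemma 1.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds w.h.p. For every $S\subset[d]$ with $|S|\ge k+2\varepsilon d$ and every $b\in\mathbf 1^\perp$, there is a vector $v$ supported on $S$ with
$$\mathbf 1^Tv=0,\qquad Gv=b,\qquad \|v\|_\infty\le C_\varepsilon|b|/d.$$

*Proof.* We first show that, for small $c=c(\varepsilon)$, w.h.p. no slab $\{g:|\langle y,g\rangle-a|\le c\}$ with unit $y\in\mathbf 1^\perp$ contains more than $k+\varepsilon d$ columns.

Suppose one does. By (F1), $|a|\le1+3/\sqrt\varepsilon$. Round $(y,a)$ to a point $(y',a')$ of a $c$-net of size $(C_\varepsilon/c)^k$. Since $\sum_u\langle y-y',g_u\rangle^2\le9c^2d$, the slab with parameters $(y',a')$ and half-width $C_\varepsilon c$ contains at least $k+\varepsilon d/2$ columns. By (F2), this has probability at most
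$$(C_\varepsilon/c)^k\,2^d\,(C_\varepsilon c)^{k+\varepsilon d/2},$$
which tends to zero for small $c$.

By linear programming duality, the support function of $\{Gv:v\in[-1,1]^S,\ \mathbf 1^Tv=0\}$ at a unit vector $y$ is $\min_a\sum_{u\in S}|\langle y,g_u\rangle-a|\ge c\varepsilon d$. So this convex set contains the ball of radius $c\varepsilon d$. ∎

**Lemma 2.** For all $\varepsilon,\lambda>0$ there is $c=c(\varepsilon,\lambda)>0$ with the following property. If $p\ge\lambda\mathbf 1$ is deterministic, then w.h.p. every $q\ge0$ with $|G(q-p)|\le cd$ has more than $k-\varepsilon d$ entries that are at least $c$.

*Proof.* Suppose that $S=\{u:q_u\ge c\}$ has size at most $k-\varepsilon d$. Let $P_S$ project onto the orthogonal complement of $\{g_u:u\in S\}$ in $\mathbf 1^\perp$. This space has dimension at least $\varepsilon d/2$. By (F1),
$$\Big|P_S\sum_{u\notin S}p_ug_u\Big|\le4cd.$$
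For fixed $S$, the sum is independent of $P_S$, and its coefficient vector has norm at least $\lambda\sqrt{\varepsilon d}$. By (F2) and a union bound over $S$, the probability is at most $2^d(Cc/\lambda\varepsilon)^{\varepsilon d/2}$ for small $c$. This tends to zero if $c$ is small enough. ∎

### A.2 The Gaussian mass of a wedge

For linearly independent unit vectors $e=(e_+,e_-)$ in $\mathbb R^2$ and $y\in\mathbb R^2$, let
$$F(e,y)=\sqrt{\frac{|\det e|}{2\pi}}\ \sum_\pm\int_0^\infty e^{-|se_\pm-y|^2/2}\,ds .$$

**Lemma 3.**

(i) $F\le2|\det e|^{1/2}$, and $\limsup_{|y|\to\infty}\sup_eF(e,y)\le1$.

(ii) For each $e$, the function $F(e,\cdot)$ has exactly one critical point. It lies on the bisector of $e_+$ and $e_-$.

(iii) The maximum of $F$ is attained and equals $\kappa$, and $\kappa>1$.

*Proof.* After an isometry, $e_\pm=(\cos\chi,\pm\sin\chi)$, with normals $n_\pm=(\sin\chi,\mp\cos\chi)$. Put $x_\pm=\langle y,e_\pm\rangle$ and $h_\pm=\langle y,n_\pm\rangle$. Then
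$$F=\sqrt{\sin2\chi}\,\sum_\pm e^{-h_\pm^2/2}\Phi(x_\pm).$$
This gives the first bound in (i), so $F\le1$ when $\sin2\chi\le1/4$. Otherwise $\max|h_\pm|\ge c|y|$, which gives the second bound.

Let $r=\Phi'/\Phi$. The gradient of $F$ in $y$ is a positive multiple of $\sum_\pm\big(e_\pm-h_\pm n_\pm/r(x_\pm)\big)$. Since $e_++e_-=\cot\chi\,(n_++n_-)$, the critical points are the solutions of
$$h_\pm=\cot\chi\; r(x_\pm).$$
A $N(x,1)$ variable conditioned to be positive has mean $x+r(x)$ and variance $1+r'(x)$, and $r'=-r(x+r)$. Hence $-1<r'<0$. If a critical point had $y_2\ne0$, we would get
$$2|y_2|\cos\chi=|h_+-h_-|<\cot\chi\,|x_+-x_-|=2|y_2|\cos\chi,$$
which is impossible. So $y_2=0$. The remaining equation, $y_1\sin\chi=\cot\chi\;r(y_1\cos\chi)$, has exactly one solution by monotonicity. This proves (ii).

At $\chi=\pi/4$ and $y=0$ we have $F=1$, and this point is not critical. Thus $\sup F>1$. By (i) the supremum is attained, and by (ii) it equals (3). ∎

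Fix a maximizer $(e,y^*)$. We work in dimension $j\in\{2,4\}$.

- For $j=2$, let $L_\pm=\{se_\pm:s\ge0\}$ and $z^*=y^*$.
- For $j=4$, let $L_+=\{(se_+,t,0)\}$ and $L_-=\{(se_-,0,t)\}$, where $s\ge0$ and $t\in\mathbb R$. Let $z^*=(y^*,0,0)$.

Give $L=L_+\cup L_-$ the measure $ds$ or $ds\,dt$. Let $\mu$ be the probability measure on $L$ with density $e^{-|z-z^*|^2/2}/N$.

**Lemma 4.** For every invertible $j\times j$ matrix $T$ there are weights $\lambda_\pm>0$, bounded on compact sets of $T$, such that $\lambda_+\lambda_-=|\det T|$ and
$$f_T(y):=\frac1N\sum_\pm\lambda_\pm\int_{L_\pm}e^{-|T(z-y)|^2/2}\,dz\ \le\ 1\qquad\text{for all }y.$$
Moreover:

(i) For every $r>0$ there is $c>0$, independent of $T$, such that $f_T(y)f_T(y')\le e^{-c}$ whenever $|T(y-y')|\ge r$.

(ii) For $j=2$, $f_T(y)\le1/\kappa+o(1)$ as $|Ty|\to\infty$, uniformly in $T$.

(iii) The measure $\mu$ gives mass $1/2$ to each of $L_\pm$. It has mean $z^*$, covariance $I/2$ and entropy $\log N+j/4$.

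*Proof.* For $j=2$, put
$$\ell_\pm=|Te_\pm|,\qquad \hat e_\pm=Te_\pm/\ell_\pm,\qquad \lambda_\pm=(|\det T|\,\ell_\pm/\ell_\mp)^{1/2}.$$
A change of variables gives $f_T(y)=F(\hat e,Ty)/\kappa$. The inequality and (ii) follow from Lemma 3.

For $j=4$, multiply $T$ on the left by an orthogonal matrix so that $T=\begin{pmatrix}A&0\\A'&A''\end{pmatrix}$ in $2\times2$ blocks. Let the two columns of $A''$ have lengths $m_\pm$ and unit normals $n_\pm$. Put $\gamma=|\det A''|/(m_+m_-)\le1$ and $\lambda_\pm(T)=\lambda_\pm(A)\,m_\pm\sqrt\gamma$. Define $\hat e$ from $A$ as above, and write $Ty=(a,b)$. Integrating over $t$ gives
$$f_T(y)=\frac{\sqrt\gamma}{\kappa}\sqrt{\frac{|\det\hat e|}{2\pi}}\sum_\pm\int_0^\infty e^{-|s\hat e_\pm-a|^2/2}\,e^{-(c_\pm s-\langle n_\pm,b\rangle)^2/2}\,ds,$$
where the numbers $c_\pm$ depend only on $T$. This is at most $F(\hat e,a)/\kappa\le1$.

For (i), take sequences along which $f_T(y)\to1$ and $f_T(y')\to1$, and write $Ty'=(a',b')$. By Lemma 3(i), along a subsequence $(\hat e,a)$ and $(\hat e,a')$ converge to maximizers of $F$. By Lemma 3(ii), $a-a'\to0$. Also $\gamma\to1$, and the last exponential factor tends to $1$ in $L^1([0,1])$. This forces $\langle n_\pm,b\rangle\to0$. The vectors $n_\pm$ become orthogonal, so $b\to0$, and likewise $b'\to0$. Hence $T(y-y')\to0$ along the subsequence, which proves (i). For $j=2$, omit $b$, $b'$ and $\gamma$.

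For (iii) with $j=2$, the two masses are equal because $y^*$ lies on the bisector. The function $f_T(y)$ is maximal at $(I,y^*)$. Its derivative in $y$ gives the mean. Its derivative in $T$ in direction $H$ gives
$$\tfrac12\operatorname{tr}H=\mathbb E_\mu\langle z-z^*,H(z-z^*)\rangle,$$
because the terms from $\ell_\pm/\ell_\mp$ cancel. So the covariance is $I/2$. For $j=4$, the coordinate $t$ is an independent standard normal variable, and the same conclusions follow. The entropy is $\log N+\frac12\mathbb E_\mu|z-z^*|^2$. ∎

### A.3 Approximate solutions by the second moment method

For large $B$, let $\nu$ be $\mu$ conditioned on $1/B\le s\le B$, and also on $|t|\le B$ if $j=4$. Fix deterministic shifts $a_u^\pm\in\operatorname{span}L_\pm$ of norm at most $1/(2B)$. Let $Z_1,\dots,Z_d$ be independent, where $Z_u$ is obtained by sampling from $\nu$ and adding $a_u^\pm$ if the sample lies in $L_\pm$. For $z=(z_u)$ in the support of $(Z_u)$, let $V$ be the $d\times j$ matrix with rows $V_u=z_u-\mathbb EZ_u$.

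**Lemma 5.** Assume one of the following.

(A) $j=4$ and $\alpha<1/2$. Here $B$ is a sufficiently large absolute constant, and $\beta\ge B$ is fixed.

(B) $j=2$, there are no shifts, and $\eta\in(0,1)$. Here $B$ is large in terms of $\eta$, $\alpha=1/2+\varepsilon$ with $\varepsilon>0$ small in terms of $\eta$ and $B$, and $\beta=\kappa^{(1-\eta)/\varepsilon}$.

Then w.h.p. there is a $z$ with $d/2+o(d)$ points in each of $L_\pm$ such that
$$|V^T\mathbf 1|=o(d),\qquad |GV|\le2d\sqrt{\log\beta/\beta}.$$

**The sketch of proof.** Step (1) reduces the second moment of a partition function to a bound on the overlap of two samples. Steps (2) and (3) prove this bound for small and large overlaps. Step (4) applies concentration.

In both cases we may assume $\beta\ge B$ and $\alpha<0.6$. Write $o_B(1)$ for terms that tend to zero as $B\to\infty$, uniformly in $\beta\ge B$, the shifts and large $d$.

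**The proof of (1).** Let $\mathcal E$ be the set of $z$ for which the averages over $u$ of
$$1\{z_u\in L_+\},\quad V_u,\quad V_uV_u^T,\quad |V_u|^4,\quad\text{and the log-density of }Z_u\text{ at }z_u$$
are within $d^{-1/3}$ of their expectations. In case (B), require the same of the empirical mass of every interval of either ray. By Chebyshev's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr(Z\in\mathcal E)\to1$. Define
$$\Xi=\mathbb E_Z\big[1_{\mathcal E}\,e^{-\beta|G^0V|^2/2d}\big],\qquad \Gamma=\frac1d\sum_u\operatorname{Cov}Z_u+\frac I\beta=\frac I2+o_B(1).$$
Put $\tilde V_u=\Gamma^{-1/2}V_u$. For two samples $z,z'$, define the overlap $R=\frac1d\sum_u\tilde V_u\tilde V_u'^T$. On $\mathcal E$, for large $d$, we have $\frac1d\sum_u\tilde V_u\tilde V_u^T\preceq(1-1/\beta)I$. Hence $\|R\|\le1-1/\beta$ on $\mathcal E\times\mathcal E$.

The rows of $V$ are bounded. So the Lindeberg central limit theorem applies to each row of $G^0V/\sqrt d$ and of $G^0(V,V')/\sqrt d$, uniformly in $z,z'\in\mathcal E$. For a Gaussian vector $\xi\sim N(0,\Sigma)$, we have $\mathbb Ee^{-\beta|\xi|^2/2}=\det(I+\beta\Sigma)^{-1/2}$. Multiplying over the $k$ rows gives
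$$\mathbb E\,\Xi=\det(\beta\Gamma)^{-k/2}e^{o(d)},\qquad \frac{\mathbb E\,\Xi^2}{(\mathbb E\,\Xi)^2}=e^{o(d)}\,\mathbb E\big[1_{\mathcal E\times\mathcal E}\det(I-RR^T)^{-k/2}\big].\tag{A.1}$$
We shall prove that, for each $R_0$ with $\|R_0\|\le1-1/\beta$ and each $\zeta>0$,
$$\Pr\big(Z,Z'\in\mathcal E,\ |R-R_0|\le\zeta\big)\le\det(I-R_0R_0^T)^{k/2}\,e^{C_\beta\zeta d+o(d)}.\tag{A.2}$$
Summing over a finite $\zeta$-net and then letting $\zeta\to0$ shows that the ratio in (A.1) is $e^{o(d)}$.

**The proof of (2): $|R_0|\le r_0$.** Here $r_0$ is a small absolute constant. The variables $\xi_u=\tilde V_u^TR_0\tilde V'_u$ are independent and centered. They have variance $(1+o_B(1))|R_0|^2$ and subexponential norm at most $C|R_0|$, with $C$ absolute. So $\mathbb Ee^{\xi_u}\le e^{0.6|R_0|^2}$.

On the event in (A.2), $\sum_u\xi_u\ge d(|R_0|^2-\zeta)$. Its probability is therefore at most $e^{-0.4|R_0|^2d+\zeta d}$. Since $k/2\le0.3d$, this implies (A.2) when $r_0$ is small.

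**The proof of (3): $|R_0|>r_0$.** Condition on $Z'\in\mathcal E$, and set
$$y_u=\mathbb EZ_u+\Gamma^{1/2}R_0\tilde V'_u,\qquad T=\big(2(I-R_0R_0^T)\big)^{-1/2}\Gamma^{-1/2}.$$
On the event in (A.2),
$$\frac1d\sum_u(\tilde V_u-R_0\tilde V'_u)(\tilde V_u-R_0\tilde V'_u)^T\preceq I-R_0R_0^T+2\zeta I.$$
Hence $\sum_u|T(z_u-y_u)|^2\le(j/2+C_\beta\zeta)d$.

On $\mathcal E$, the product of the weights $\lambda_\pm$ attached to the points $z_u$ is $|\det T|^{d/2}e^{o(d)}$. So the event has volume in $L^d$ at most
$$e^{jd/4+C_\beta\zeta d+o(d)}\,|\det T|^{-d/2}N^d\prod_uf_T(y_u).$$
By Lemma 4(iii), the density of $Z$ on $\mathcal E$ is $(Ne^{j/4})^{-d}e^{o_B(1)d}$. Also $|\det T|^{-1/2}=\det(I-R_0R_0^T)^{1/4}e^{o_B(1)}$. The conditional probability is thus at most
$$\det(I-R_0R_0^T)^{d/4}\exp\big(-Jd+o_B(1)d+C_\beta\zeta d+o(d)\big),\qquad J=-\frac1d\sum_u\log f_T(y_u).\tag{A.3}$$

We now bound $J$ from below. Over a uniformly random pair $(u,u')$, the distance $|y_u-y_{u'}|$ has second moment $|R_0|^2+o_B(1)\ge r_0^2/2$. Its fourth moment is at most an absolute constant. By the Paley–Zygmund inequality, the distance is at least $r_0/2$ for a fixed fraction of pairs. Since $|Tx|\ge|x|/2$ and $f_T\le1$, Lemma 4(i) gives $J\ge c_0$ for an absolute $c_0>0$. In case (A) we have $k\le d/2$, so (A.2) follows for large $B$.

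In case (B), we need
$$J-o_B(1)\ \ge\ -\frac\varepsilon2\log\det(I-R_0R_0^T).\tag{A.4}$$
Let $i\in\{0,1,2\}$ count the eigenvalues of $I-R_0R_0^T$ below a small number $\sigma_0=\sigma_0(\eta)$. Both eigenvalues are at least $1/\beta$. So the right side of (A.4) is at most
$$\frac i2(1-\eta)\log\kappa+\varepsilon\log\frac1{\sigma_0}.$$
If $i=0$, the bound $J\ge c_0$ suffices for small $\varepsilon$.

Suppose $i\ge1$. By Lemma 4(ii), there is $M_0=M_0(\eta)$ such that $-\log f_T(y)\ge(1-\eta/4)\log\kappa$ whenever $|Ty|>M_0$. Let $w$ be a unit eigenvector with eigenvalue below $\sigma_0$, so that $|R_0^Tw|^2\ge1-\sigma_0$. The condition $|Ty_u|\le M_0$ confines $\langle R_0^Tw,\tilde V_u'\rangle$ to an interval of length $2M_0\sqrt{2\sigma_0}$ that does not depend on $u$. It thus confines $Z'_u$ to a strip of width $O(M_0\sqrt{\sigma_0})$. If $i=2$, the two vectors $R_0^Tw$ are orthogonal, and $Z'_u$ is confined to a disc of radius $O(M_0\sqrt{\sigma_0})$.

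A strip meets at least one of the two rays in length at most a constant times its width. A disc meets each ray in length at most its diameter. The density of $\nu$ is bounded by an absolute constant. Hence, by the definition of $\mathcal E$, at least a fraction $i/2-O(M_0\sqrt{\sigma_0})$ of the states have $|Ty_u|>M_0$. For small $\sigma_0$, this gives
$$J\ge\frac i2(1-\eta/2)\log\kappa.$$
Inequality (A.4) follows for large $B$ and small $\varepsilon$. Together with (A.3), it proves (A.2).

**The proof of (4).** Let $M=\inf_{z\in\mathcal E}|G^0V|$. Then $\Xi\le e^{-\beta M^2/2d}$. Since $\Gamma\preceq I$ and $jk\le2d$, we have $\mathbb E\,\Xi\ge\beta^{-d}e^{-o(d)}$. By the Paley–Zygmund inequality, with probability at least $e^{-o(d)}$,
$$M\le(\sqrt2+o(1))\,d\sqrt{\log\beta/\beta}.$$
Fact (F3) applies to $M$ with $L_2=C\sqrt d$ and $L_1=CB$. So deviations of order $d$ from the median are exponentially unlikely. The displayed bound therefore holds for the median, and then w.h.p. Finally, (F1) replaces $G^0$ by $G$. ∎

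### A.4 The proof of Theorem 1

**Part (a).** Use case (A) of Lemma 5. Write points of $\mathbb R^4$ as $(s_+e_++s_-e_-,t_+,t_-)$, and let $\bar s=\mathbb E_\nu s_+=\mathbb E_\nu s_-$. Define the linear forms
$$\Lambda_{10}=\frac{s_+}{\bar s},\qquad\Lambda_{11}=\frac{s_++t_+/(8B^2)}{\bar s},$$
and define $\Lambda_{00},\Lambda_{01}$ in the same way from $s_-,t_-$. On the support of $Z_u$, the forms $\Lambda_{1y}$ vanish on $L_-$ and are at least $1/(4B\bar s)$ on $L_+$. For $\Lambda_{0y}$ the roles are reversed.

We have $\Lambda_{1y}(\mathbb EZ_u)=1+\frac12\Lambda_{1y}(a_u^+)$, and $\Lambda_{10},\Lambda_{11}$ are coordinates on $\operatorname{span}L_+$. The same holds on the other side. So, for a small absolute $\delta_0$, we can choose admissible shifts with $\Lambda_{xy}(\mathbb EZ_u)=p_{xy}(u)$ for all $x,y,u$.

Take $z$ from Lemma 5. Let $S=\{u:z_u\in L_+\}$ and $q_{xy}(u)=\Lambda_{xy}(z_u)$. Rescale each $q_{xy}$ by a factor $1+o(1)$ so that its sum is $d$. Then
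$$|G(q_{xy}-p_{xy})|\le Cd\sqrt{\log\beta/\beta}.$$
Both $S$ and $S^c$ have size $d/2+o(d)$, so Lemma 1 applies to them with $\varepsilon=(1/2-\alpha)/4$. Use it to remove the residuals, on $S$ for $x=1$ and on $S^c$ for $x=0$. If $\beta$ is large in terms of $\alpha$, each entry changes by less than $1/(8B\bar s)$.

We obtain $q_{xy}\in\mathcal Q(p_{xy})$ with bounded entries, where $q_{1y}$ is supported on $S$ and $q_{0y}$ on $S^c$. In this latent law, $X=1\{U\in S\}$.

Replacing $q_{10}$ by $p_{10}$ gives $\psi_u\ge\pi_{10}(1-\delta_0)/d$ and keeps the supports of $\theta$ and $\omega$ disjoint. Hence $\Delta^-=0$. This also justifies Remark 2.

For the average effect, replace $q_{10}$ and $q_{01}$ by $(1-t)q_{xy}+tp_{xy}$ with $0<t<1$. Both treatments then have positive probability in every state. Moreover $f(Y_1=1)\le\pi_{11}+t$ and $f(Y_0=0)\le\pi_{00}+t$. Letting $t\to0$ gives the trivial lower bound. The upper bound is symmetric.

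**Part (b).** Apply Lemma 2 to $p_{11}$ and $p_0$, with $\varepsilon=(2\alpha-1)/4$. For every compatible law, $q$ and $q'$ are both at least $c$ on at least $2(k-\varepsilon d)-d\ge\varepsilon d$ states. By (2), $\Delta^-\ge\pi_{11}f(X=0)c^2\varepsilon^2$. ∎

### A.5 The proof of Theorem 2

Write $\alpha=1/2+\varepsilon$ and $\mathcal Q=\mathcal Q(\mathbf 1)$. Factors polynomial in $1/\varepsilon$ can be absorbed by changing $\eta$.

**Upper bound.** Use case (B) of Lemma 5 with the forms $s_\pm/\bar s$. After rescaling, we obtain $q,q'\ge0$ with disjoint supports and sums $d$, such that $|G(q-\mathbf 1)|$ and $|G(q'-\mathbf 1)|$ are at most $Cd\sqrt{\log\beta/\beta}$.

Lemma 1 with $S=[d]$ gives $v$ with $K(q+v)=K\mathbf 1$ and $\|v\|_\infty\le s:=C'\sqrt{\log\beta/\beta}$. Then $\hat q=(q+v+s\mathbf 1)/(1+s)$ lies in $\mathcal Q$, and it is at most $2s$ outside the support of $q$. Construct $\hat q'$ in the same way. It follows that $\sum_u\hat q_u\hat q'_u\le4sd$.

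The choice $q_{11}=\hat q$, $q_{10}=\mathbf 1$, $q_{00}=q_{01}=\hat q'$ gives $\Delta^-\le4s/\pi_{10}$. Since $\beta^{-1/2}=\kappa^{-(1-\eta)/(2\varepsilon)}$, the upper bound follows.

**Lower bound.** Put $h=\kappa^{-(1+\eta)/(4\varepsilon)}$. By (2), it suffices to show that w.h.p. no pair $q,q'\in\mathcal Q$ satisfies
$$\sum_u\sqrt{q_uq'_u}\le hd.\tag{A.5}$$
The left side is concave in each argument, so we may assume that $q$ and $q'$ are vertices. Almost surely $K\mathbf 1$ is not in the span of any $k-1$ columns, so their supports $S,S'$ have size exactly $k$.

Let $n=|S\cap S'|\ge2k-d$. By Lemma 2, w.h.p. every vertex has at most $d/40$ positive entries below an absolute constant. So, for small $h$, (A.5) forces $n\le d/10$. We bound the expected number of remaining pairs. Put
$$t=n/d,\quad r=k-1-n,\quad V=(q-\mathbf 1,\ q'-\mathbf 1),\quad \Sigma=V^TV/d,\quad \sigma=\sqrt{\det\Sigma}.$$

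*Density.* Fix $S$ and $S'$. The vectors $q,q'$ range over two simplices of dimension $k-1$, and we count zeros of the Gaussian field $GV$. A zero with $\sigma=0$ would have $q'$ constant on $S'\setminus S$, which is a null event.

On the set $\sigma>0$ we use the Kac–Rice formula [18, Chapter 6]. It says that the intensity of zeros is the density of $GV$ at $0$, times the conditional mean of the absolute Jacobian. The first factor is $(2\pi d\sigma)^{-(k-1)}$. The Jacobian is a product of two determinants of order $k-1$. Given $GV=0$, each of the two matrices has independent centered Gaussian rows with covariance at most $I$. So each determinant has second moment at most $(k-1)!$. By the Cauchy–Schwarz inequality, the intensity is at most
$$(k-1)!\,(2\pi d\sigma)^{-(k-1)}.\tag{A.6}$$

*Cells.* Since $q$ and $q'$ each vanish on $d-k$ states, $1/3\le\Sigma_{11},\Sigma_{22}\le d$. Group the matrices $\Sigma$ by the least integer $i\ge0$ with $\sigma^2\ge2^{-i}$. Cut group $i$ by cubes of side $2^{-i}d^{-3}$. This gives at most $C8^id^{12}$ cells. Within a cell, $\Sigma$ varies by a factor $1+O(d^{-2})$ in the positive semidefinite order, so $\sigma^k$ varies by a bounded factor.

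Fix a cell, pick $\Sigma_0$ in it, and let $T=(2\Sigma_0)^{-1/2}$. On the cell, $\sum_u|TV_u|^2\le d+O(1)$.

*Volume outside the overlap.* Eliminate one coordinate in each of $S\setminus S'$ and $S'\setminus S$ by the sum constraints. This costs a Jacobian factor $k$. There are at most $d^2(e/t)^{2n}$ choices for these two states, the overlap, and the $d-2k+n\le n$ states outside $S\cup S'$.

For each of the other $2r$ states, the pair $(q_u,q'_u)$ lies on a coordinate axis, with $r$ states on each axis. Let $b_\pm$ be the coordinate vectors and put $I_\pm=\int_0^\infty e^{-|T(sb_\pm-(1,1))|^2/2}ds$. Summed over all assignments to the axes, the volume is at most
$$Ce^{d/2}\binom{2r}{r}(I_+I_-)^r\le Ce^{d/2}(4I_+I_-)^r\le Ce^{d/2}(4\pi\sigma F^2)^r.\tag{A.7}$$
Here $F=F(\hat e,T(1,1))$ with $\hat e_\pm=Tb_\pm/|Tb_\pm|$. The last step applies the arithmetic–geometric mean inequality to $|Tb_\pm|I_\pm$ and uses $\det T=1/(2\sigma)$. Moreover $|\det\hat e|=\sigma/\sqrt{\Sigma_{11}\Sigma_{22}}\le3\sigma$. So Lemma 3 gives $F^2\le\kappa^2\min(1,12\sigma)$.

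*Volume on the overlap.* By (A.5) and $\sum_u(q_u+q'_u)=2d$, this volume is at most
$$e^{3n}\Big(\iint_{\mathbb R_+^2}e^{-t\sqrt{ab}/h-t(a+b)}\,da\,db\Big)^n\le\big(Ct^{-2}h^2\log(1/h)\big)^n.\tag{A.8}$$
For the last step, rescale $a$ and $b$ by $t$, and bound the integral over $b$ by $e^{-a}\min(1,2h^2/a)$.

*Combination.* By Stirling's formula and $2k-d\le n$,
$$(k-1)!\,(2\pi d)^{-(k-1)}e^{d/2}(4\pi)^{k-1}\le d^Ce^n.$$
Since $2r\le d$ and $r-n\ge d/4$,
$$\sigma^{-n}F^{2r}\le12^n\kappa^d\min(1,12\sigma)^{d/4}.$$
The last factor sums to at most $d^C$ over all cells. Multiplying (A.6)–(A.8) and the number of choices, the expected number of pairs is at most
$$d^C\sum_{2k-d\le n\le d/10}\kappa^d\,\big(Ct^{-4}h^2\log(1/h)\big)^n.$$
Here $t\ge2\varepsilon-o(1)$. For small $\varepsilon$, the expression in parentheses is at most $\kappa^{-(1+\eta/2)/(2\varepsilon)}$. The total is then at most $\kappa^{-\eta d/2+o(d)}$, which tends to zero. ∎

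### A.6 The proof of Theorem 3

Let $n=d-k$, $\ell=\log(d/n)$ and $r=(2\ell)^{-1/2}$. Use the normalized inner product $\langle a,b\rangle_d=\frac1d\sum_ua_ub_u$ and its norm $|\cdot|_d$.

The kernel of $K$ is a uniformly random $n$-dimensional subspace of $\mathbf 1^\perp\subset\mathbb R^d$. We may therefore write its elements as
$$v_u=\langle\gamma_u-\bar\gamma,z\rangle,\qquad z\in\mathbb R^n,$$
where the $\gamma_u$ are independent standard Gaussian vectors with average $\bar\gamma$. Since $n=o(d)$, w.h.p. $|\bar\gamma|=o(1)$ and $|v|_d=(1+o(1))|z|$ uniformly in $z$.

Half-spaces have VC dimension $n+1$. Hence the following also hold w.h.p.

- Every half-space of Gaussian measure at least $C\ell e^{-\ell}$ contains some $\gamma_u$ [20].
- The empirical and Gaussian measures of every half-space differ by at most $e^{-\ell/4}$ [19].

**Feasible vectors are short.** By the first property, $\min_u\langle\gamma_u,z\rangle\le-(1-o(1))\sqrt{2\ell}\,|z|$ for all $z$. So every kernel vector $v\ge-\mathbf 1$ has $|v|_d\le(1+o(1))r$. By the second property, such a vector has $|v_u|>\ell^{-1/4}$ on only a fraction $o(1/\ell)$ of the states.

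**The radius is attained.** We claim that w.h.p. some kernel vector $v^*$ has $\|v^*\|_\infty<1$ and $|v^*|_d=(1-o(1))r$. Fix $\eta\in(0,1)$.

If $n\le d^\eta$, a fixed unit vector $z$ satisfies $\max_u|\langle\gamma_u,z\rangle|\le\sqrt{2\log d}\le\sqrt{2\ell/(1-\eta)}$ w.h.p.

If $n>d^\eta$, then w.h.p. all $|\gamma_u|\le(1+o(1))\sqrt n$. Condition on the $\gamma_u$ and take $z\sim N(0,I/n)$. By Šidák's inequality [21], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
$$\Pr\Big(\max_u|\langle\gamma_u,z\rangle|\le(1+\eta)\sqrt{2\ell}\Big)\ge\big(1-e^{-(1+\eta)\ell}\big)^d=e^{-o(n)}.$$
Since $\Pr(|z|<1-\eta)\le e^{-c\eta^2n}$, some $z$ in this event has $|z|\ge1-\eta$. In both cases, rescaling $z$ and letting $\eta\to0$ proves the claim.

**The effect.** Let $m_y=f(Y=y\mid X=1)$. Write $q_{11}=\mathbf 1+a$, $q_{10}=\mathbf 1+b$ and $q'=\mathbf 1+v$, and put $w=m_1a+m_0b$. Here $a,b,v$ are arbitrary kernel vectors that are at least $-\mathbf 1$, with $w>-\mathbf 1$. Since $\sum_u(a_u-b_u)=0$, formula (1) becomes
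$$\tau=m_1+f(X=0)\,m_0m_1\,\frac1d\sum_u\frac{(a_u-b_u)(v_u-w_u)}{1+w_u}.$$

Discard the states where one of $|a_u|,|b_u|,|v_u|$ exceeds $\ell^{-1/4}$. We have $m_0m_1|a_u-b_u|/(1+w_u)=|\theta_u/\psi_u-m_1|\le1$. So, by the Cauchy–Schwarz inequality, the discarded states contribute $o(1/\ell)$. On the remaining states, replacing the denominator by $1$ also costs $o(1/\ell)$.

For vectors of norm at most $r$, write $|a-b|_d=tr$ with $0\le t\le2$. Then
$$\langle a-b,v-w\rangle_d=\langle a-b,v-b\rangle_d-m_1|a-b|_d^2\le r^2\,t(2-m_1t).$$
Equality holds asymptotically for $v=v^*$, $b=-v^*$ and $a=(t-1)v^*$. The discarded states carry only $o(1/\ell)$ of $|v^*|_d^2$, because $v^*$ is bounded. Consequently
$$\overline\tau-m_1=\frac{f(X=0)\,m_0m_1+o(1)}{2\ell}\,\max_{0\le t\le2}t(2-m_1t).$$
By symmetry, the same formula holds for $m_1-\underline\tau$, with $m_0$ inside the maximum. The two maxima are $4(1-m)$ and $1/(1-m)$. Adding them proves the theorem. ∎

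### A.7 The proofs of Propositions 1 and 2

**Proposition 1.** Split $[d]$ into four fixed sets $S_{xy}$ of nearly equal size. Let $b_{xy}$ be the average of the columns of $K$ in $S_{xy}$, and let $a_{xy}=Kp_{xy}/d$. By Bernstein's inequality, w.h.p. all entries of these eight vectors are $(1+O(\sqrt{\log d/d}))/k$.

(a) Every compatible law, and every feasible point of the relaxed program of [4], satisfies $(1-\rho)Kq\le Kp_{11}\le(1+\rho)Kq$. So each entry of $K(q-p_{11})$ is at most $2\rho$ times the corresponding entry of $Kp_{11}$ in absolute value. Therefore
$$|G(q-p_{11})|\le2\rho\sqrt{k(k+1)}\,|Kp_{11}|\le C\rho\,d^{3/2}.$$
The same bound holds for $q'$ and $p_0$. If $\rho\le c/\sqrt d$, Lemma 2 applies, and we finish as in Theorem 1(b).

(b) Put $a'_{10}=4a_{10}-a_{11}-a_{00}-a_{01}$, and $a'_{xy}=a_{xy}$ otherwise. For $u\in S_{xy}$, define
$$K'_{wu}=\frac{K_{wu}\,a'_{xy}(w)}{n_u\,b_{xy}(w)},$$
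where $n_u$ normalizes the column. Then $K'_{wu}/K_{wu}=1+O(\sqrt{\log d/d})$, so $K'$ is admissible.

Let $r_{xy}(u)=n_u/|S_{xy}|$ on $S_{xy}$, and $0$ elsewhere. Then $K'r_{xy}=a'_{xy}$. Take $q_{10}=\frac d4\sum_{x,y}r_{xy}$, and $q_{xy}=d\,r_{xy}$ otherwise. This law reproduces the data under $K'$ and has $\psi>0$. The supports of $\theta$ and $\omega$ are disjoint, so $\Delta^-=0$. ∎

**Proposition 2.** Note that $\Lambda\ge1$, so we may assume $\alpha<1/4$. Fix $S$ of size $\lfloor d/2\rfloor$. Let $q_{1y}$ be constant on $S$ and $q_{0y}$ constant on $S^c$, each zero elsewhere and with sum $d$. Then $|q_{xy}-p_{xy}|^2\le C\Lambda d$.

By Chebyshev's inequality over the rows of $G^0$, and (F1), w.h.p. $|G(q_{xy}-p_{xy})|\le Cd\sqrt{\alpha\Lambda}$. Lemma 1 with $\varepsilon=1/10$ removes these residuals without enlarging the supports. It changes each entry by at most $C\sqrt{\alpha\Lambda}$, which is less than $1$ when $c$ is small. The rest is as in Theorem 1(a). ∎
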